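# An elementary proof of the oracle inequality for cross-validation with a pairwise loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ouni, Denis, Chauvel and Chambaz justify their meta-algorithm for ranking vehicles by an oracle inequality for cross-validation. It applies to symmetric losses on pairs of observations, provided that the excess loss is bounded and that the variance of its first projection is controlled by a power of the excess risk. Their proof invokes Arcones's Bernstein inequality for U-statistics and a maximal inequality. We give a short proof that uses neither. Its core is an induction on the sample size, based on the Cauchy–Schwarz inequality and on the bound $e^x\le 1+x+x^2$ for $|x|\le1$. The assumptions are unchanged, and the remainder term is less than half the original one. We also recover the application to ranking under a margin condition, with ties between scores allowed.

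**Keywords:** cross-validation, oracle inequality, ranking, U-statistic.

## 1 Introduction

### 1.1 Background

A ranking rule is judged on pairs of observations, so its risk on a validation sample is a U-statistic. The main theorem of Ouni, Denis, Chauvel and Chambaz [9, Proposition 2] compares the algorithm that minimizes such a cross-validated risk with the best of $K$ candidates. Assume that the excess loss is bounded and satisfies a variance condition with exponent $\alpha\in[0,1]$. Then the expected excess risk of the selected algorithm is at most $1+2\delta$ times that of the best one, plus a term of order $\log(1+4K)/m^{1/(2-\alpha)}$, where $m$ is the size of the validation sample.

The variance condition, which comes from [3], bears only on the conditional expectation of the excess loss given *one* of its two arguments. This makes it mild in ranking problems. It is also the source of the difficulty.

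### 1.2 Concentration of U-statistics

The elementary approach to U-statistics is Hoeffding's reduction to independent blocks [6] (see [10] for a survey). It yields bounds in terms of the variance of the whole kernel, which the condition does not control. For instance, the kernel $xy$ on two independent random signs has variance one, whereas its mean and its first projection vanish.

The proof in [9] therefore calls on Arcones's inequality [1, Theorem 2], which draws on the theory of degenerate U-statistics. It then splits the tail bound into two regimes, truncates accordingly, and applies the maximal inequality of [11, Lemma 8.1].

Other results can play the role of Arcones's inequality, up to constants. Maurer [8] proves a Bernstein inequality for U-statistics by the entropy method. Alternatively, one can apply the classical Bernstein inequality to the linear part of the statistic and bound the degenerate part separately. Lim, Lu and Nolen [7] give a short proof of the required exponential moment bound for the degenerate part, starting from a sharp Marcinkiewicz–Zygmund inequality for martingales.

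### 1.3 Methodology

We keep the linear and degenerate parts together. Fixing one observation in their sum leaves a sum of the same form, with a slightly different linear part. A bound on the exponential moment can therefore be proved by induction, provided that it is stated for *all* small linear parts at once. Applied at a single scale, this bound gives the oracle inequality. No decoupling, entropy method, moment inequality, truncation or tail integration is involved, and no concentration result is quoted.

This induction is our contribution; we do not know of an earlier occurrence of it. Integrating out one variable at a time is of course the classical martingale method [6]. The closest work in spirit is [8], which also exploits the weak dependence of a variance term on each observation. Joint Laplace transforms of a linear and a quadratic term appear as well in recent work on the Hanson–Wright inequality [13].

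The other steps are borrowed. We use Hoeffding's decomposition [5], the comparison of the two selectors as in [9, 11], and the usual bound on a maximum by a sum of exponentials [2, Section 2.5]. Turning a variance condition into a bound on one exponential moment is familiar for losses of a single observation [12]; see also [4].

### 1.4 Organization of the article

Section 2 sets up the model. Section 3 states the exponential moment bound. Section 4 states the oracle inequality and its version for ranking, which we comment on in Section 5. The appendix contains all the proofs.

## 2 Data, loss and risks

### 2.1 Modelling

The framework is that of [9, Section 5.1]. The observations $\mathbb O^1,\dots,\mathbb O^n$ are independent with common law $\mathbb P$. Each $\mathbb O^i$ has a distinguished component $O^i\in\mathcal O$ (written $O^i_{11}$ in [9]), whose law is $P$. All functions are assumed measurable. We write $Pf=\int f\,dP$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(P)$. By convention, $0^0=1$.

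Each parameter $\theta\in\Theta$ has a symmetric loss $\ell(\theta):\mathcal O^2\to\mathbb R$ and a finite risk $\mathcal R(\theta)=P^{\otimes2}\ell(\theta)$. The risk is minimal at $\theta_0\in\Theta$.

A random vector $B\in\{0,1\}^n$, independent of the data, has exactly $m=np$ entries equal to one, where $2\le m<n$. These entries mark the validation sample, and the others mark the training sample. For $1\le k\le K$, the $k$th algorithm maps the training sample $\{\mathbb O^i:B(i)=0\}$ to an estimator $\widehat\theta_{k,B}\in\Theta$. The number $K$ may depend on $n$. With $E_B$ denoting integration over $B$ alone, set

$$
\widehat{\mathcal R}_n(k)=E_B\Bigg(\frac1{m(m-1)}\sum_{\substack{i\ne j\\B(i)=B(j)=1}}\ell(\widehat\theta_{k,B})(O^i,O^j)\Bigg),
\qquad
\widetilde{\mathcal R}_n(k)=E_B\big(\mathcal R(\widehat\theta_{k,B})\big).
$$

The cross-validation selector $\widehat k$ minimizes $\widehat{\mathcal R}_n$, and the oracle selector $\widetilde k$ minimizes $\widetilde{\mathcal R}_n$. Both depend on the data, but not on $B$.

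### 2.2 Assumptions

Let $O,O'$ be independent with law $P$. The following are conditions (12) and (13) of [9]. They involve constants $c_1,c_2>0$ and $\alpha\in[0,1]$.

**A1.** For all $\theta\in\Theta$, $|\ell(\theta)-\ell(\theta_0)|\le c_1$ on $\mathcal O^2$.

**A2.** For all $\theta\in\Theta$,
$$
\operatorname{Var}\Big(E\big[(\ell(\theta)-\ell(\theta_0))(O,O')\,\big|\,O\big]\Big)\le c_2\big(\mathcal R(\theta)-\mathcal R(\theta_0)\big)^\alpha .
$$

## 3 Integrating out the observations one at a time

The next lemma is the only concentration result that we need. It is proved in Section A.1.

**Lemma 1.** *Let $X_1,X_2,\dots$ be independent with law $P$. Let $d:\mathcal O^2\to[-b,b]$ be symmetric, with $Pd(x,\cdot)=0$ for every $x$. For $m\ge1$ and $f:\mathcal O\to\mathbb R$, set*
$$
S_m(f)=\sum_{i=1}^m f(X_i)+\sum_{1\le i<j\le m}d(X_i,X_j).
$$
*If $Pf=0$ and $\|f\|_\infty+(m-1)b\le 1/10$, then*
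$$
E\,e^{S_m(f)}\le\exp\big(2m\|f\|_2^2+m(m-1)b^2\big).
$$

The mechanism is as follows. Fixing the last observation at $x$ replaces $f$ by $f+d(x,\cdot)$. Expanding the squared norm produces the cross term $\langle f,d(x,\cdot)\rangle$. As a function of $x$, this term is centered and bounded by $b\|f\|_2$, so it can be integrated together with $f(x)$ at little cost.

## 4 Selecting an algorithm by cross-validation

### 4.1 The oracle inequality

**Proposition 2.** *In the setting of Section 2, suppose that* **A1** *and* **A2** *hold. For $\delta>0$, let*
$$
A=\frac{4(1+\delta)^2c_2}{\delta^\alpha},\qquad c=8\Big(A^{1/(2-\alpha)}+30(1+\delta)c_1\Big).
$$
*Then*
$$
E\big(\widetilde{\mathcal R}_n(\widehat k)-\mathcal R(\theta_0)\big)\le(1+2\delta)\,E\big(\widetilde{\mathcal R}_n(\widetilde k)-\mathcal R(\theta_0)\big)+c\,\frac{\log(4K)}{(np)^{1/(2-\alpha)}}.\tag{1}
$$

Proposition 2 of [9] is the same statement with $c\log(4K)$ replaced by $c_3\log(1+4K)$, where
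$$
c_3=16\Big(A^{1/(2-\alpha)}+65(1+\delta)c_1\Big)>2c.
$$
It therefore follows from (1). We prove (1) in Section A.2.

### 4.2 The case of ranking

Suppose now that $O=(Y,Z)\in\mathcal Y\times\{0,1\}$. Let $\Theta$ be the set of scoring functions $\theta:\mathcal Y\to[0,1]$, and let $\theta_0=Q_0$, where $Q_0(y)=P(Z=1\mid Y=y)$. The ranking loss is
$$
\ell(\theta)(o,o')=\mathbf 1\{(z-z')\,r_\theta(y,y')>0\},\qquad r_\theta(y,y')=2\cdot\mathbf 1\{\theta(y)\le\theta(y')\}-1.\tag{2}
$$

**Proposition 3.** *Suppose that, for some $\alpha\in[0,1]$ and $c_2>0$,*
$$
E\big(|Q_0(y)-Q_0(Y)|^{-\alpha}\big)\le c_2\quad\text{for every }y\in\mathcal Y.\tag{3}
$$
*Then, for every $\delta>0$, inequality (1) holds for the loss (2) with $c_1=1$.*

This contains Proposition 3 of [9]. The passage from (3) to **A2** is due to Clémençon, Lugosi and Vayatis [3, Proposition 7]. Section A.3 gives their argument in a form that covers tied scores, at which the loss (2) is not symmetric.

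## 5 Discussion

Sections A.1 and A.2 replace the argument of [9] together with the two external results on which it rests. They also give a deviation bound. Under **A1** and **A2**, inequality (7) below and Markov's inequality show that, for every $x>0$, with probability at least $1-e^{-x}$,
$$
\widetilde{\mathcal R}_n(\widehat k)-\mathcal R(\theta_0)\le(1+2\delta)\big(\widetilde{\mathcal R}_n(\widetilde k)-\mathcal R(\theta_0)\big)+c\,\frac{\log(4K)+x}{(np)^{1/(2-\alpha)}}.
$$

Our constants were chosen for ease of checking. Lemma 1 does not supersede the inequalities of [1, 8], which cover kernels of any order and have the asymptotically correct variance factor. The oracle inequality needs neither feature.

## A Appendix

### A.1 Proof of Lemma 1

Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
Pe^u\le\exp\big(\|u\|_2^2\big)\quad\text{whenever }Pu=0\text{ and }|u|\le1.\tag{4}
$$
This settles the case $m=1$.

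Suppose that the lemma holds for $m$, and let $Pf=0$ and $\|f\|_\infty+mb\le1/10$. Write $d_x=d(x,\cdot)$. When $X_{m+1}=x$,
$$
S_{m+1}(f)=f(x)+S_m(f+d_x).
$$
The function $f+d_x$ is centered and $\|f+d_x\|_\infty+(m-1)b\le1/10$, so the induction hypothesis applies to it. As $\|f+d_x\|_2^2\le\|f\|_2^2+2\langle f,d_x\rangle+b^2$, we obtain
$$
E\,e^{S_{m+1}(f)}\le\exp\big(2m\|f\|_2^2+(m+1)mb^2\big)\,Pe^u,\qquad u(x)=f(x)+4m\langle f,d_x\rangle .
$$
By Fubini's theorem and the symmetry of $d$, $Pu=0$. By the Cauchy–Schwarz inequality,
$$
|u-f|\le4mb\|f\|_2\le0.4\,\|f\|_2 .
$$
Hence $|u|\le1$ and $\|u\|_2^2\le1.4^2\|f\|_2^2\le2\|f\|_2^2$. By (4), $Pe^u\le\exp(2\|f\|_2^2)$, which proves the lemma for $m+1$. □

### A.2 Proof of Proposition 2

Let $\rho=c/(2m^{1/(2-\alpha)})$. Since $2-\alpha\ge1$, the definition of $c$ gives
$$
m\rho\ge120(1+\delta)c_1\qquad\text{and}\qquad m\rho^{2-\alpha}\ge4A.\tag{5}
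$$

*One candidate.* Fix $\theta\in\Theta$, and let $h=\ell(\theta)-\ell(\theta_0)$ and $\mu=P^{\otimes2}h\ge0$. For $X_1,\dots,X_m$ independent with law $P$, define
$$
U=\frac{2}{m(m-1)}\sum_{i<j}h(X_i,X_j),\qquad T^\pm=\pm(1+\delta)(U-\mu)-\delta\mu .
$$
We claim that, for either sign,
$$
E\,e^{T^\pm/\rho}\le2.\tag{6}
$$

Set $t=\pm2(1+\delta)/(m\rho)$, $g(x)=Ph(x,\cdot)$, and
$$
f(x)=t\,\big(g(x)-\mu\big),\qquad d(x,y)=\frac{t}{m-1}\big(h(x,y)-g(x)-g(y)+\mu\big).
$$
Then $d$ is symmetric, $f$ and every $d(x,\cdot)$ are centered, and
$$
S_m(f)=\frac{tm}2(U-\mu)=\frac{T^\pm+\delta\mu}{\rho}.
$$
By (5), $|t|c_1\le1/60$. So **A1** gives $\|f\|_\infty\le1/30$ and $|d|\le b$, where $b=1/(15(m-1))$. Thus $\|f\|_\infty+(m-1)b\le1/10$, and Lemma 1 applies. Moreover, $m(m-1)b^2\le2/225<0.01$. By **A2**, (5) and the bound $x^\alpha\le1+x$ for $x\ge0$,
$$
2m\|f\|_2^2\le2mt^2c_2\,\mu^\alpha=\frac{2A}{m\rho^{2-\alpha}}\Big(\frac{\delta\mu}\rho\Big)^{\alpha}\le\frac12+\frac{\delta\mu}\rho .
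$$
Lemma 1 now yields $E\,e^{T^\pm/\rho}\le e^{0.51}<2$, as claimed.

*Selection.* Let $\mu_k$, $U_k$ and $T_k^\pm$ be the above quantities for $\theta=\widehat\theta_{k,B}$, computed on $\{O^i:B(i)=1\}$. Given $B$ and the training sample, $\widehat\theta_{k,B}$ is fixed and these $m$ variables are independent with law $P$. Hence each $T_k^\pm$ satisfies (6), conditionally and therefore unconditionally.

We have $E_B\mu_k=\widetilde{\mathcal R}_n(k)-\mathcal R(\theta_0)$. Also, $E_BU_k$ differs from $\widehat{\mathcal R}_n(k)$ by a term that does not depend on $k$, so $E_B(U_{\widetilde k}-U_{\widehat k})\ge0$. Adding $1+\delta$ times this quantity to
$$
D=E_B\big(\mu_{\widehat k}-(1+2\delta)\mu_{\widetilde k}\big)
$$
gives
$$
D\le E_B\big(T^-_{\widehat k}+T^+_{\widetilde k}\big)\le2E_B\max_{k,\pm}T_k^\pm .
$$
By Jensen's inequality, used twice, and (6),
$$
e^{E(D)/(2\rho)}\le E\,e^{D/(2\rho)}\le\sum_{k,\pm}E\,e^{T_k^\pm/\rho}\le4K,\tag{7}
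$$
where $E$ integrates over both the data and $B$. Thus $E(D)\le2\rho\log(4K)$, which is (1). □

### A.3 Proof of Proposition 3

Averaging $\ell(\theta)(o,o')$ with $\ell(\theta)(o',o)$ changes none of $\mathcal R$, $\widehat{\mathcal R}_n$ and $\widetilde{\mathcal R}_n$. It is therefore enough to check the hypotheses of Proposition 2 for the symmetrized loss. With $\operatorname{sgn}(0)=0$, this loss equals
$$
\tfrac12|z-z'|-\tfrac12(z-z')\operatorname{sgn}\big(\theta(y)-\theta(y')\big).
$$
Fix $\theta$, and set
$$
\Delta=Q_0(Y)-Q_0(Y'),\qquad a=\tfrac12\Big(\operatorname{sgn}\Delta-\operatorname{sgn}\big(\theta(Y)-\theta(Y')\big)\Big).
$$
The excess loss at $(O,O')$ is $h=(Z-Z')a$. Since $|a|\le1$, **A1** holds with $c_1=1$. Since $a\Delta\ge0$, conditioning on $(Y,Y')$ gives
$$
\mathcal R(\theta)-\mathcal R(Q_0)=E(a\Delta)=E|a\Delta|\ge0,
$$
so $Q_0$ minimizes the risk.

If $\alpha>0$, then (3) forces $\Delta\ne0$ almost surely. For every $\alpha\in[0,1]$, we thus have $|h|\le|a|^{\alpha/2}=|a\Delta|^{\alpha/2}|\Delta|^{-\alpha/2}$ almost surely. By the Cauchy–Schwarz inequality and (3),
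$$
E[h\mid O]^2\le E\big[|a\Delta|^\alpha\,\big|\,Y\big]\,E\big[|\Delta|^{-\alpha}\,\big|\,Y\big]\le c_2\,E\big[|a\Delta|^\alpha\,\big|\,Y\big].
$$
Taking expectations and using Jensen's inequality gives $\operatorname{Var}(E[h\mid O])\le c_2(E|a\Delta|)^\alpha$, which is **A2**. □
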